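\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Epistemic confidence, unknown variance and relevant subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pawitan, Lee and Lee (2021) call a confidence level epistemic if it is an exact coverage probability with no relevant subset. They ask for an extension to a normal mean with unknown variance, where Student's interval is known to fail. We show that the failure is not peculiar to Student's interval. Consider a normal linear model with $n$ observations, $2\le p<n$ coefficients and unknown variance. For \emph{every} interval for one coefficient with constant coverage $\gamma\in[0.9,1)$, there is a set of samples on which the conditional coverage is at least $\gamma+c_\gamma p/n$ at all parameter values, where $c_\gamma>0$. The order $p/n$ is sharp. In the one-sample problem, $p=1$, a relevant subset exists at the same levels for every exact interval that is uniformly consistent. Consistency cannot be dropped: for large $n$ we construct, with the help of an ancillary statistic, a bounded exact interval with no relevant subset. Finally, at levels of at least $0.9$ and for any $p\ge1$, no proper prior makes an exact confidence interval a credible interval of the same level.
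\end{abstract}

\section{Introduction}

Let $\CI(Y)$ be an interval for a scalar parameter $\mu$, with
$$P_\theta(\mu\in\CI)=\gamma$$
at every value of the full parameter $\theta$. Is $\gamma$ the right price for a bet on the interval actually observed? It is not if the data fall in a \emph{relevant subset}, a set on which the conditional coverage stays on one side of $\gamma$, by a fixed margin, whatever $\theta$ may be (Buehler, 1959). Pawitan, Lee and Lee (2021) use a Dutch Book argument to identify epistemic confidence with exact coverage together with the absence of such sets. Their theory is for one-parameter models, and they close by asking about a normal mean with unknown variance.

What is known about this problem concerns particular procedures. Buehler and Feddersen (1963) and Brown (1967) found positively biased relevant subsets for Student's interval, and Olshen (1973) studied the conditional level of the $F$-test. Robinson (1976) proved that Student's interval has no negatively biased relevant subset, and Goutis and Casella (1992) improved its confidence report. These results leave open the hope that a different interval would repair the defect. There are many exact intervals to choose from, for instance those of Yu and Hoff (2018).

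General theory encourages this hope. Credible sets from a proper prior have no relevant subsets (Wallace, 1959; Pierce, 1973; Robinson, 1979). Priors whose credible sets are also confidence sets exist on finite parameter spaces (M\"uller and Norets, 2016b) and, under continuity conditions, on compact ones (Duanmu, Roy and Smith, 2023). M\"uller and Norets (2016a) construct confidence sets that are safe from bets against coverage.

We show that, at the usual levels, \emph{no repair is possible in normal regression with two or more coefficients.} Every interval with constant coverage $\gamma\ge0.9$ has a relevant subset, and the bias is never smaller than that of Student's interval by more than a factor depending on $\gamma$. No equivariance, continuity or sufficiency is assumed. The one-sample problem is exceptional. There an epistemic interval does exist when $n$ is large, but at levels of at least $0.9$ it cannot be uniformly consistent.

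Section 2 states the results and explains the mechanism, and Section 3 gives examples. The proofs are in the Appendix. They do not rely on the one-parameter theory.

\section{Main theory}

\subsection{The model and its relevant subsets}

Consider a normal linear model with $n$ observations, a design of rank $p<n$ and unknown variance. Put $q=p-1$ and $\nu=n-p$. After a rotation, and a rescaling of the coefficient or contrast of interest, the data are $Y=(X,Z,e)$ with independent components
$$X\sim N(\mu,\sigma^2),\qquad Z\sim N_q(\beta,\sigma^2I),\qquad e\sim N_\nu(0,\sigma^2I).$$
The parameter $\theta=(\mu,\beta,\sigma)$ is unrestricted. We write $S=|e|$ and $\alpha=1-\gamma\in(0,1)$, and we impose two conditions on the procedure.

\begin{itemize}
\item[\textbf{R1.}] $\CI(y)$ is an interval, possibly empty or unbounded. Its endpoints and the set $\{(y,\mu):\mu\in\CI(y)\}$ are measurable.
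\item[\textbf{R2.}] The interval is exact: $P_\theta(\mu\in\CI)=\gamma$ for all $\theta$.
\end{itemize}

A set $A$ of positive Lebesgue measure is a positively biased relevant subset if $\inf_\theta P_\theta(\mu\in\CI\mid Y\in A)>\gamma$. It is a negatively biased one if the supremum is less than $\gamma$. An exact interval with neither kind is \emph{epistemic}. We measure the positive bias by
$$\bias(\CI)=\sup_A\ \inf_\theta\ P_\theta(\mu\in\CI\mid Y\in A)-\gamma .$$

\subsection{Two or more coefficients}

\begin{theorem}\label{th:main}
For each $\gamma\in[0.9,1)$ there are constants $0<c_\gamma<C_\gamma<\infty$ such that, for all $2\le p<n$:
\begin{itemize}
\item[(a)] every interval satisfying R1 and R2 has $\bias(\CI)\ge c_\gamma\,p/n$;
\item[(b)] Student's interval has $\bias(\CI)\le C_\gamma\,p/n$.
\end{itemize}
In particular, no interval of level $\gamma$ is epistemic in these models.
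\end{theorem}

The proof also gives the following, which includes the one-sample problem.

\begin{corollary}\label{co:match}
Let $1\le p<n$ and $\gamma\ge0.9$, and assume R1 and R2. Under every proper prior, the posterior probability of $\CI(y)$ exceeds $\gamma$ on a set of samples of positive measure.
\end{corollary}

Here is the idea. Let
\begin{equation}\label{eq:RU}
R=\{(X-\mu)^2+S^2\}^{1/2},\qquad U=(\mu-X)/R,\qquad \ell=\log(R/S)=-\tfrac12\log(1-U^2).
\end{equation}
Thus $\ell$ is an increasing function of the absolute $t$-statistic. Suppose that an exact interval were also exactly credible under a proper prior. By exactness, the event that it misses $\mu$ would be independent of $R$. By credibility, it would be independent of $S$. So $\ell=\log R-\log S$ would be no larger, on average, when the interval misses than when it covers.

An interval, however, can miss only in the tails of the posterior. Whatever the prior, these tails correspond to the ends of the range of $U$, and at high levels this forces $\ell$ to be large on average. We make the contradiction quantitative, uniformly in the prior, and turn it into a relevant subset by duality.

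\subsection{The one-sample problem}

Now let $p=1$, so that $X=\sqrt n\,\bar y$ and $S^2=(n-1)s^2$. The answer depends on a third condition.

\begin{itemize}
\item[\textbf{R3.}] The interval is uniformly consistent:
$$\sup\{P_{\mu',\sigma}(\mu\in\CI):\ |\mu-\mu'|\ge K\sigma\}\to0\quad\text{as }K\to\infty .$$
\end{itemize}
This holds for any interval that stays within a fixed number of standard errors of the sample mean.

\begin{theorem}\label{th:one}
Let $p=1$ and $n\ge2$. An interval satisfying R1 and R2 has a positively biased relevant subset if either
\begin{itemize}
\item[(a)] $\gamma\ge0.9$ and R3 holds, or
\item[(b)] $\gamma\ge\gamma_n$, where $\gamma_n<1$ depends only on $n$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:exist}
Let $p=1$ and $0<\gamma<1$. There is a constant $C$, depending only on $\gamma$, with the following property. For every $\eta>0$ and all $n\ge n_0(\gamma,\eta)$, there is an interval for the population mean that satisfies R1 and R2, has no relevant subset, and always lies within
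$$\bar y\pm\big(Cs/\sqrt n+\eta|\bar y|\big).$$
\end{theorem}

This interval depends on $\bar y$, $s$ and the ancillary $e/S$. Relevant subsets are allowed to use the ancillary too. For every sample, the interval has posterior probability $\gamma$ under Zellner's (1986) prior $\mu\mid\sigma\sim N(0,g\sigma^2)$, $d\sigma/\sigma$, for a suitable $g$. When $\gamma\ge0.9$, Theorem~\ref{th:one}(a) shows that the term $\eta|\bar y|$ cannot be removed, and Corollary~\ref{co:match} that the prior cannot be proper. Theorem~\ref{th:one}(b) shows that $n_0$ must tend to infinity as $\gamma\to1$. Together, Theorems \ref{th:main} and \ref{th:exist} give a classification.

\begin{corollary}
Let $\gamma\in[0.9,1)$, let $n$ be large enough in terms of $\gamma$, and let $1\le p<n$. An epistemic interval of level $\gamma$ exists if and only if $p=1$.
\end{corollary}

\section{Examples}

\noindent\textbf{Example 1.} The difference of two normal means with a common unknown variance, and the slope of a straight line with unknown intercept, both have $p=2$. Neither has an epistemic 95\% interval at any sample size $n\ge3$. For a contrast in a one-way layout with two observations per group, $p/n=1/2$. There the bias of every exact 95\% interval stays above a positive constant as the number of groups grows. $\Box$
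\vspace{.1in}

\noindent\textbf{Example 2.} Some restriction on the level is necessary. The interval $(-\infty,X]$ is exact with $\gamma=1/2$. Take a prior with $\sigma=1$, $\beta=0$ and density proportional to $e^{-\eta|\mu|}$. As $\eta\to0$, the posterior probability of the interval tends to $1/2$ uniformly in the data. Averaging over the prior shows that there is no relevant subset, for any $p$. $\Box$
\vspace{.1in}

\noindent\textbf{Example 3.} The restriction to intervals is also necessary. Let $\nu\ge2$, and let $J$ be a function of $e/S$ that is uniform on $(0,1)$. Let $\Pi_y$ be the posterior distribution function of $\mu$ under a proper prior with a density. The set
$$\{\mu:\ (\Pi_y(\mu)+J)\bmod 1<\gamma\}$$
has coverage $\gamma$ and posterior probability $\gamma$, and hence no relevant subset. It is sometimes the complement of an interval. $\Box$

\section{Discussion}

In regression with two or more coefficients, and at the conventional levels, one cannot have all three of interval shape, exact coverage and freedom from relevant subsets. The bias that cannot be avoided is positive, so the quoted price is too low. Robinson (1976) and Bondar (1977) asked only for the absence of negative bias. Theorem~\ref{th:main} shows that, for exact intervals, some such concession is forced. It also shows that positive bias can be made negligible precisely when $p/n$ is small.

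Several questions remain. Our argument needs $3\alpha<P(\chi^2_1>1)=0.317\ldots$, and we have not determined the true range of levels in Theorem~\ref{th:main}. We do not treat intervals whose coverage is merely at least $\gamma$, or non-normal errors. The relevant subsets are obtained by duality and are not explicit. We have no numerical value for $n_0$, and we do not know whether Theorem~\ref{th:exist} holds for a function of $(\bar y,s)$ alone.

\section*{References}
\begin{description}
\item \textsc{Bondar J.V.} (1977). A conditional confidence principle. \emph{Ann. Statist.}, \textbf{5}, 881--891.
\item \textsc{Brown L.} (1967). The conditional level of Student's $t$ test. \emph{Ann. Math. Statist.}, \textbf{38}, 1068--1071.
\item \textsc{Buehler R.J.} (1959). Some validity criteria for statistical inferences. \emph{Ann. Math. Statist.}, \textbf{30}, 845--863.
\item \textsc{Buehler R.J. and Feddersen A.P.} (1963). Note on a conditional property of Student's $t$. \emph{Ann. Math. Statist.}, \textbf{34}, 1098--1100.
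\item \textsc{Duanmu H., Roy D.M. and Smith A.} (2023). Existence of matching priors on compact spaces. \emph{Biometrika}, \textbf{110}. arXiv:2011.03655.
\item \textsc{Dvoretzky A., Wald A. and Wolfowitz J.} (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \emph{Ann. Math. Statist.}, \textbf{22}, 1--21.
\item \textsc{Gerard D.} (2026). Constructing and extending $n=1$ Bayesian confidence intervals for location parameters in location-scale families. arXiv:2607.25007.
\item \textsc{Goutis C. and Casella G.} (1992). Increasing the confidence in Student's $t$ interval. \emph{Ann. Statist.}, \textbf{20}, 1501--1513.
\item \textsc{Lehmann E.L. and Romano J.P.} (2005). \emph{Testing Statistical Hypotheses}, 3rd edition. Springer.
\item \textsc{M\"uller U.K. and Norets A.} (2016a). Credibility of confidence sets in nonstandard econometric problems. \emph{Econometrica}, \textbf{84}, 2183--2213.
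\item \textsc{M\"uller U.K. and Norets A.} (2016b). Coverage inducing priors in nonstandard inference problems. \emph{J. Amer. Statist. Assoc.}, \textbf{111}, 1233--1241.
\item \textsc{Olshen R.A.} (1973). The conditional level of the $F$-test. \emph{J. Amer. Statist. Assoc.}, \textbf{68}, 692--698.
\item \textsc{Pawitan Y., Lee H. and Lee Y.} (2021). Epistemic confidence, the Dutch Book and relevant subsets. arXiv:2104.14712.
\item \textsc{Pierce D.A.} (1973). On some difficulties in a frequency theory of inference. \emph{Ann. Statist.}, \textbf{1}, 241--250.
\item \textsc{Pratt J.W.} (1963). Shorter confidence intervals for the mean of a normal distribution with known variance. \emph{Ann. Math. Statist.}, \textbf{34}, 574--586.
\item \textsc{Robinson G.K.} (1976). Properties of Student's $t$ and of the Behrens--Fisher solution to the two means problem. \emph{Ann. Statist.}, \textbf{4}, 963--971.
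\item \textsc{Robinson G.K.} (1979). Conditional properties of statistical procedures. \emph{Ann. Statist.}, \textbf{7}, 742--755.
\item \textsc{van Zwet W.R.} (1964). \emph{Convex Transformations of Random Variables}. Mathematisch Centrum, Amsterdam.
\item \textsc{Wallace D.L.} (1959). Conditional confidence level properties. \emph{Ann. Math. Statist.}, \textbf{30}, 864--876.
\item \textsc{Yu C. and Hoff P.D.} (2018). Adaptive multigroup confidence intervals with constant coverage. \emph{Biometrika}, \textbf{105}, 319--335.
\item \textsc{Zellner A.} (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In \emph{Bayesian Inference and Decision Techniques}, 233--243. North-Holland.
\end{description}

\section*{Appendix}

\subsection*{A1. Three lemmas}

Assume R1 and R2, and let $M$ be the indicator of $\mu\notin\CI$. Under $P_\theta$, the variable $U$ in (\ref{eq:RU}) is independent of $(Z,R)$ and has density proportional to $(1-u^2)^{\nu/2-1}$. For fixed $\mu$, $(Z,R)$ is complete and sufficient for $(\beta,\sigma)$. Hence R2 gives the Neyman structure (Lehmann and Romano, 2005, Section 4.3)
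\begin{equation}\label{eq:neyman}
E_\theta(M\mid Z,R)=\alpha .
\end{equation}

Call an indicator $T=T(Z,R,U)$ an \emph{end event} if, for each $(Z,R)$, the set $\{U:T=0\}$ is an interval, possibly empty. We write
$$V=E(T\mid Z,R),\qquad a=E(MT\mid Z,R)\le\min(\alpha,V).$$
Given bounded functions $H>0$ and $\psi\ge0$ of the data, put
$$\cL=H\,(\alpha-MT)+\psi\,(T-2\alpha).$$

The first lemma turns a lower bound for $\cL$ into a relevant subset. The duality between bets and priors goes back to Pierce (1973) and Robinson (1979). The passage from bets to sets is in the spirit of Dvoretzky, Wald and Wolfowitz (1951).

\begin{lemma}\label{le:dual}
(a) Take any proper prior, and put $B(y)=P(\mu\in\CI\mid y)-\gamma$. There are end events, depending on $\mu$ and an independent uniform variable, for which $E(HB_+)\ge E\cL$ under the joint law.

(b) Suppose that $H\ge c'(S/|Y|)^m$ for some $c',m>0$. Suppose also that, for some $c>0$, we have $E_\theta\cL\ge c\,E_\theta H$ for all $\theta$ and all end events. Then $\bias(\CI)\ge c/4$.
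\end{lemma}

\noindent\textbf{Proof.} (a) Let $\Pi_y$ be the posterior distribution function of $\mu$, and let $J$ be an independent uniform variable. The rank $(1-J)\Pi_y(\mu-)+J\Pi_y(\mu)$ is uniform given $y$. Let $T$ indicate that it lies outside $[\alpha,1-\alpha]$.

The likelihood at $(\mu',\beta',\sigma')$ is proportional to
$$\sigma'^{-n}\exp\Big[-\frac{R^2+(\mu-\mu')^2-2RU(\mu-\mu')+|Z-\beta'|^2}{2\sigma'^2}\Big].$$
For fixed $(\mu,Z,R)$, this increases with $U$ if $\mu'<\mu$, is constant if $\mu'=\mu$, and decreases if $\mu'>\mu$. So the rank is nondecreasing in $U$, and $T$ is an end event.

Since $\CI$ is an interval, given $y$ the event $M=1$ occupies an initial and a final segment of the ranks. Therefore $E(MT\mid y)\ge\min\{\alpha,E(M\mid y)\}$. Also $E(T\mid y)\le2\alpha$, so $E(\cL\mid y)\le HB_+$.

(b) Rescale so that $H\le1$. By (a), $E(HB_+)\ge cEH$ for every finitely supported prior. In particular $c\le1$. The left side is the maximum of $E\{Hb(\alpha-M)\}$ over functions $0\le b(y)\le1$, which form a convex, weak$^*$ compact subset of $L^\infty$. By the minimax theorem, for each finite set of parameter values there is a $b$ with
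\begin{equation}\label{eq:bet}
E_\theta\{Hb(\alpha-M)\}\ge c\,E_\theta H
\end{equation}
on that set. By compactness, a single $b$ satisfies (\ref{eq:bet}) for all $\theta$.

It remains to replace $Hb$ by an indicator. Partition $\{S>0\}$ into sets $K_1,K_2,\ldots$ with compact closure in $\{S>0\}$. Let $p_\theta$ be the density of $Y$, and put $u=|(\mu,\beta)|$. Then $E_\theta H\ge c''(1+u/\sigma)^{-m}$, while $p_\theta\le\sigma^{-n}\exp\{-c_j(1+u^2)/\sigma^2\}$ on $K_j$. So $\theta\mapsto p_\theta/E_\theta H$ is continuous in the supremum norm on $K_j$, and tends to zero as $\theta$ leaves compact sets. Its range is therefore relatively compact.

Next, $M$ indicates the union of $\{\CI\subset(-\infty,\mu)\}$ and $\{\CI\subset(\mu,\infty)\}$. Each of these families of sets is monotone in $\mu$, and hence totally bounded in $L^1(K_j)$. So the functions $p_\theta/E_\theta H$ and $(\alpha-M)p_\theta/E_\theta H$ form a totally bounded subset of $L^1(K_j)$.

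Indicators are weak$^*$ dense among $[0,1]$-valued functions. We can thus choose $A_j\subset K_j$ so that, on $K_j$, the integral of $1_{A_j}-Hb$ against each of these functions is at most $c2^{-j-1}$ in absolute value. For $A=\bigcup_jA_j$ this gives
$$E_\theta\{1_A(\alpha-M)\}\ge\tfrac c2E_\theta H,\qquad P_\theta(A)\le2E_\theta H .$$
The ratio of the two left sides is $P_\theta(\mu\in\CI\mid A)-\gamma$. $\Box$
\vspace{.1in}

The law of $\ell$ makes sense for every real $\nu>0$. Define $\ell_*(w)$ by $P\{\ell>\ell_*(w)\}=2w$ for $0<w\le1/2$, and put $\ell_*(w)=0$ for $w>1/2$.

\begin{lemma}\label{le:re}
The function $\ell_*$ is convex and nonincreasing. For any end event and any nondecreasing $f\ge0$,
$$E\{MTf(\ell)\mid Z,R\}\ge\int_{V-a}^Vf(\ell_*),\qquad E\{Tf(\ell)\mid Z,R\}\ge\int_0^Vf(\ell_*).$$
\end{lemma}

\noindent\textbf{Proof.} Let $w$ be the probability rank of $U$, so that $\ell=\ell_*\{\min(w,1-w)\}$. The derivative $d\ell/dw$ is a positive multiple of $U(1-U^2)^{-\nu/2}$. This is increasing and vanishes at $w=1/2$, which gives convexity.

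The event $T=1$ is $w\in(0,V_1)\cup(1-V_2,1)$, with $V_1+V_2=V$. Keep the first piece fixed and map the second by $w\mapsto V_1+1-w$. This is a measure-preserving map onto $(0,V)$, and $\ell$ is at least the value of $\ell_*$ at the image. Among weights in $[0,1]$ on $(0,V)$ with total mass $a$, the indicator of $(V-a,V)$ minimizes the integral of $f(\ell_*)$. $\Box$
\vspace{.1in}

The last lemma is the source of the level $0.9$. It is a convex transformation argument in the sense of van Zwet (1964). Let $w_0=\Phi(-1)=0.158\ldots$, so that $w_0>3\alpha/2$ when $\gamma\ge0.9$.

\begin{lemma}\label{le:beta}
For every real $\nu>0$, we have $\ell_*(w_0)\ge E\ell$.
\end{lemma}

\noindent\textbf{Proof.} The density of $2\ell$ is proportional to $e^{-\nu x/2}(1-e^{-x})^{-1/2}$. Define $y(x)$ by $P\{\chi_1^2>y(x)\}=P(2\ell>x)$. Comparing the tails gives $y(x)/x\to\nu$ as $x\to\infty$.

For $b>0$, the log ratio of the densities of $2\ell$ and $\chi_1^2/b$ is $\frac12\log\{x/(1-e^{-x})\}$ plus an affine function, and so is strictly concave. The difference of the densities therefore has a sign pattern contained in $(-,+,-)$. It follows that $y(x)-bx$ can change sign only from $-$ to $+$. Hence $y/x$ is nondecreasing, that is, $y'/y\ge1/x$.

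Differentiating the definition of $y$ gives
$$W:=\frac{2y''}{y'}=y'-\nu+\frac{y'}y-\frac1{e^x-1},$$
$$W'=y''\Big(1+\frac1y\Big)-\Big(\frac{y'}y\Big)^2+\frac1{4\sinh^2(x/2)}<y''\Big(1+\frac1y\Big).$$
So $W'<0$ wherever $W\le0$. If $W(x_0)\le0$, then $W<0$ beyond $x_0$, and $y'$ decreases there to the limit $\nu$. But then $W\ge1/x-1/(e^x-1)>0$, a contradiction.

Thus $y$ is convex, and $y(2E\ell)\le Ey(2\ell)=1$. This says that $P(\ell>E\ell)\ge2w_0$. $\Box$

\subsection*{A2. Proof of Theorem \ref{th:main} and Corollary \ref{co:match}}

In this section constants depend only on $\gamma$. The expectation $Ee^{\nu\ell/2}$ is the ratio of beta functions $\mathrm B(\nu/4,1/2)/\mathrm B(\nu/2,1/2)$, which is bounded for $\nu\ge1$. Also $\nu\ell\to\chi_1^2/2$ in law as $\nu\to\infty$. So $\nu E\ell$ lies between two positive constants. The same holds for $b=-\nu\ell_*'(w_0)$, because convexity and Markov's inequality give $2\nu E\ell\le b\le2\nu E\ell/w_0^2$.

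By convexity and Lemma~\ref{le:beta}, $\nu\ell_*(w)\ge\nu E\ell+b(w_0-w)$. Lemma~\ref{le:re} then gives, for every end event,
\begin{align}
E\{(MT-\alpha)\nu\ell+b\alpha(T-2\alpha)\mid Z,R\}
&\ge-(\alpha-a)\nu E\ell+b\{aw_0+a^2/2+(\alpha-a)V-2\alpha^2\}\notag\\
&\ge\kappa-C(\alpha-a),\label{eq:key}
\end{align}
where $\kappa>0$ is a constant lower bound for $b\alpha(w_0-3\alpha/2)$.

Let $\delta=h\min(q,\nu)$. The constant $h\in(0,1/4)$ and the real number $d_0$ will be chosen below. Put
$$G(x)=\delta e^{-\delta|x-d_0|},\qquad H(x)=\int_x^\infty G,\qquad D=\log\frac{|Z|}S,\qquad d=\log\frac{|Z|}R .$$
In $\cL$ we use $H=H(D)$ and $\psi=b\alpha G(D)/\nu$. Since $D=d+\ell$, and $d$ is a function of $(Z,R)$,
$$E(\cL\mid Z,R)=H(d)(\alpha-a)+E\Big\{(MT-\alpha)\int_d^{d+\ell}G+\frac{b\alpha}\nu G(d+\ell)(T-2\alpha)\ \Big|\ Z,R\Big\}.$$
Now $H(d)\ge G(d)/(h\nu)$, and $|G(d+x)/G(d)-1|\le e^{h\nu x}-1$ for $x\ge0$. The exponential moment bound gives $E\{(1+\nu\ell)(e^{h\nu\ell}-1)\}\le Ch$. By (\ref{eq:key}),
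\begin{equation}\label{eq:pos}
E(\cL\mid Z,R)\ge\frac{G(d)}\nu\Big\{\kappa+\Big(\frac1h-C\Big)(\alpha-a)-Ch\Big\}\ge\frac{\kappa\,G(d)}{2\nu},
\end{equation}
provided $h$ is a small enough constant.

Since $\delta<q$, the variable $e^{-\delta d}$ is integrable. Choose $d_0$ so small that
\begin{equation}\label{eq:mlr}
E_\theta(e^{-\delta d};\,d<d_0)\le E_\theta(e^{-\delta d};\,d\ge d_0)
\end{equation}
when $\beta=0$. The likelihood ratio of a noncentral to the central $F$ distribution is increasing, so (\ref{eq:mlr}) then holds for all $\theta$.

We have $H(x)\le e^{-\delta(x-d_0)}$ everywhere. For $x\ge d_0$ this is an equality, and $G=\delta H$. Hence
$$E_\theta G(d)\ge\tfrac\delta2E_\theta H(d)\ge\tfrac\delta2E_\theta H(D).$$
Lemma~\ref{le:dual}(b) and (\ref{eq:pos}) give $\bias(\CI)\ge\kappa\delta/(16\nu)$. Since $\min(q/\nu,1)\ge p/(2n)$, part (a) follows.

For Corollary~\ref{co:match}, take $D=-\log S$, $d=-\log R$, $\delta=h\nu$ and $d_0=0$. The derivation of (\ref{eq:pos}) is unchanged, and it now applies for every $p\ge1$. Lemma~\ref{le:dual}(a) gives $E(HB_+)>0$ for every proper prior.

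For part (b), Student's interval is $X\pm t_\nu^*S/\sqrt\nu$, where $t_\nu^*$ is the upper $\alpha/2$ point of $t_\nu$. Take the proper prior in which $(\mu,\beta)\mid\sigma\sim N_p(0,g\sigma^2I)$ and $\sigma^{-2}$ is gamma with shape $\eta$. The posterior of $\mu$ is a $t_{n+2\eta}$ law with squared scale at least $gS^2/\{(1+g)(n+2\eta)\}$. This bounds the posterior probability of the interval uniformly in $y$. By averaging, it also bounds $\inf_\theta P_\theta(\mu\in\CI\mid A)$ for every $A$. Letting $g\to\infty$ and $\eta\to0$,
$$\bias(\CI)\le P\big(|t_n|\le t_\nu^*\sqrt{n/\nu}\big)-\gamma .$$
If $p\le n/2$, this is $O(p/n)$, because $t_\nu^*-t_n^*=O(1/n)$ and the $t$ densities are uniformly bounded. If $p>n/2$, the claim is trivial. $\Box$

\subsection*{A3. Proof of Theorem \ref{th:one}}

Constants may now depend on $n$. Put $R_0=(X^2+S^2)^{1/2}$, $D=\log(R_0/S)$, $\tau=|\mu|/R$ and $\Delta=|\mu|/\sigma$. Thus $\tau$ is distributed as $\Delta/\chi_n$. From $R_0^2=\mu^2+R^2-2\mu RU$ we get
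\begin{equation}\label{eq:geo}
|\tau-1|\le R_0/R\le\tau+1,\qquad e^{-D}\le\min(1,1/\tau).
\end{equation}

\noindent\textbf{Proof of (a).} \emph{Step 1: a family of inequalities.} For $0\le r<\nu$, let $e_r(x)=\int_0^xe^{ru}du$ and
$$J(r,\lambda;a,V)=\int_{V-a}^Ve_r(\ell_*)-\alpha Ee_r(\ell)+\lambda\Big\{\int_0^Ve^{r\ell_*}-2\alpha Ee^{r\ell}\Big\}.$$
This is continuous in all its arguments. Call $\lambda\ge0$ \emph{good} for $r$ if $J(r,\lambda;\alpha,V)>0$ for all $V\in[\alpha,1]$. We show that a good value exists for each $r$.

Let $t(V)=\int_0^Ve^{r\ell_*}$ and $m(V)=\int_{V-\alpha}^Ve_r(\ell_*)$. The curve $(t(V),m(V))$, $\alpha\le V\le1$, has slope $-e_r\{\ell_*(V-\alpha)-\ell_*(V)\}$. This is nonpositive and nondecreasing, so the points above and to the right of the curve form a closed convex set. If $(2\alpha Ee^{r\ell},\alpha Ee_r(\ell))$ lies outside this set, a separating line gives a good $\lambda$. The line can be taken non-vertical because the curve is bounded.

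Define $V_1<V_0<1/2$ by $t(V_1)=\alpha Ee^{r\ell}$ and $t(V_0)=2\alpha Ee^{r\ell}$. If $V_0<\alpha$, the point is outside. Otherwise we need $m(V_0)>\alpha Ee_r(\ell)$. For $r=0$ we have $V_0=2\alpha$, and Lemmas \ref{le:re} and \ref{le:beta} give
\begin{equation}\label{eq:band}
\alpha^{-1}\int_\alpha^{2\alpha}\ell_*\ \ge\ \ell_*(3\alpha/2)>E\ell .
\end{equation}

For $r>0$, let $\tilde P$ be the law tilted by $e^{r\ell}$. It is the law of $\ell$ with $\nu-r$ in place of $\nu$. Let $\mathcal B=\{\ell_*(V_0)<\ell<\ell_*(V_1)\}$. Applied with $\nu-r$, (\ref{eq:band}) says that $\tilde E(\ell\mid\mathcal B)>\tilde E\ell$. Write $e^{-r\ell}$ as its chord over $\mathcal B$, a decreasing affine function, plus a remainder that is negative on $\mathcal B$ and nonnegative elsewhere. This shows that $\tilde E(e^{-r\ell}\mid\mathcal B)<\tilde Ee^{-r\ell}$. Equivalently, $P(\mathcal B)<\tilde P(\mathcal B)=2\alpha$, or $V_0-V_1<\alpha$. Therefore
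$$\int_{V_0-\alpha}^{V_0}e^{r\ell_*}>t(V_0)-t(V_1)=\alpha Ee^{r\ell},$$
which is the required inequality.

Moreover, $1/r$ is good when $r$ is close to $\nu$. Indeed $Ee^{r\ell}\to\infty$ as $r\uparrow\nu$, and
$$rJ(r,1/r;\alpha,V)\ge\int_0^\alpha e^{r\ell_*}-3\alpha Ee^{r\ell}=(\tfrac12-3\alpha)Ee^{r\ell}-O(1).$$

\emph{Step 2: the use of consistency.} Tilting $P_\theta$ by $S^{-r}$ changes the law of $S^2/\sigma^2$ to $\chi^2_{\nu-r}$ and changes nothing else. The tilted law is therefore the mixture of $P_{\mu',\sigma'}$ with
$$\sigma'^2/\sigma^2\sim\mathrm{Beta}\{(\nu-r)/2,\,r/2\},\qquad \mu'\mid\sigma'\sim N(\mu,\sigma^2-\sigma'^2).$$
As $r\uparrow\nu$, $|\mu'-\mu|/\sigma'\to\infty$ in probability. By R3, the tilted probability of $\mu\in\CI$ tends to zero uniformly in $\theta$.

Under this law, $(ER_0^{2r})^{1/2}$ and $ER_0^r$ are both of order $(\sigma+|\mu|)^r$, uniformly in $\theta$ and $r$. By the Cauchy--Schwarz inequality, the conclusion survives a further tilt by $R_0^r$. So we can fix $r_0\in(0,\nu)$ such that $1/r_0$ is good for $r_0$ and
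\begin{equation}\label{eq:inner}
E_\theta\{(M-3\alpha)e^{r_0D}\}\ge\tfrac12E_\theta e^{r_0D}\ge\tfrac12\quad\text{for all }\theta .
\end{equation}

\emph{Step 3: the choice of $H$ and $\psi$.} The good values for $r$ form a convex set, and each stays good when $r$ changes slightly. A partition of unity gives a continuous good $\lambda(r)$ on $[0,r_0]$ with $\lambda(r_0)=1/r_0$. By compactness there is a $\kappa>0$ such that, for all small $\delta>0$,
\begin{equation}\label{eq:J}
J(r,\lambda(r);a,V)+(\alpha-a)/\delta\ge2\kappa\qquad(0\le r\le r_0,\ \ 0\le a\le\alpha,\ \ a\le V\le1).
\end{equation}

Let $r(x)$ equal $r_0$ for $x\le L$, equal $-\delta$ for $x\ge2L$, and be linear in between. Put $G(x)=\exp\int_0^xr$ and $H(x)=\int_x^\infty G$, so that $H\ge G/\delta$. In $\cL$ we use $H=H(D)$ and $\psi=\lambda(r(D)_+)G(D)$.

Suppose that $\tau\ge\tau_0\ge2$, and write $d=\log\tau$ and $r=r(d)_+$. By (\ref{eq:geo}), $|D-d-\ell|\le2/\tau_0$. The quantities $G(d)^{-1}\int_d^DG$ and $\psi/G(d)$ are dominated by the integrable function $C(1+\ell)e^{r_0\ell}$. Their $L^1$ distances from $e_r(\ell)$ and $\lambda(r)e^{r\ell}$ therefore tend to zero, uniformly in $d$, as $\delta\to0$ and $\tau_0,L\to\infty$. Expand $E(\cL\mid R)$ as in A2, and apply Lemma~\ref{le:re} and (\ref{eq:J}). We can then fix $\delta\le1$, $\tau_0$ and $L_0$ so that
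$$E(\cL\mid R)\ge\kappa G(d)\ge\kappa\tau^{-\delta}\qquad(\tau\ge\tau_0,\ L\ge L_0).$$

When $\tau<\tau_0$, expanding about $0$ in place of $d$ gives $E(\cL\mid R)\ge-CE(e^{r_0D}\mid R)\ge-C'$, with $C'$ free of $L$. The probability that $\tau<\tau_0$ decays faster than any power of $\Delta$. So there are $c_1>0$ and $\Delta_0\ge1$, free of $L$, such that $E_\theta\cL\ge c_1\Delta^{-\delta}$ for $\Delta\ge\Delta_0$.

For $\Delta\le\Delta_0$, use $\cL\ge H(D)(\alpha-M)-2\alpha\psi$ and R2 to get
$$E_\theta\cL\ge E_\theta\Big\{(M-\alpha)\int_0^DG-2\alpha\psi\Big\}\ \longrightarrow\ r_0^{-1}E_\theta\{(M-3\alpha)e^{r_0D}\}$$
as $L\to\infty$. The convergence is uniform, because the error is at most $CE_\theta(e^{r_0D};D>L)$ and $r_0<\nu$. By (\ref{eq:inner}), we can fix $L$ so that $E_\theta\cL\ge1/(4r_0)$ in this range.

With $L$ fixed, $H(D)$ lies between two positive multiples of $e^{-\delta D}$. By (\ref{eq:geo}), $E_\theta H\le C(1+\Delta)^{-\delta}$. So Lemma~\ref{le:dual}(b) applies. $\Box$
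\vspace{.1in}

\noindent\textbf{Proof of (b).} Take $H=S/R_0$ and $\psi=H/8$, so that $\cL=H(3\alpha/4+T/8-MT)$. By (\ref{eq:geo}), $E_\theta H$ and $E_\theta(1+\tau)^{-1}$ are both of order $(1+\Delta)^{-1}$. Let $\mathcal N=\{S/R\le\eta\}$, where $\eta<1/4$.

On $\mathcal N$ we have $H\le\min(1,\eta/|\tau-1|)$. This is at most $3\sqrt\eta/(1+\tau)$ unless $|\tau-1|<\sqrt\eta$, an event of probability at most $C\sqrt\eta/(1+\Delta)$. By (\ref{eq:neyman}), we can fix $\eta$, depending only on $n$, so that $E_\theta(HM;\mathcal N)\le\frac\alpha2E_\theta H$.

Now fix $R$. If $T=1$ somewhere outside $\mathcal N$, then $T=1$ on one of the two ends that make up $\mathcal N$. In that case $E(HT\mid R)\ge c(\eta)/(1+\tau)$, whereas $E(HM\mid R)\le2\alpha/(1+\tau)$. So if $\alpha\le c(\eta)/16$, then in all cases
$$E(HMT;\mathcal N^c\mid R)\le E(HT\mid R)/8 .$$
Hence $E_\theta\cL\ge\frac\alpha4E_\theta H$, and Lemma~\ref{le:dual}(b) applies. $\Box$

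\subsection*{A4. Proof of Theorem \ref{th:exist}}

We choose at random among the intervals of posterior probability $\gamma$, and tune the choice to make the coverage constant. The resulting interval reaches towards the origin, like those of Pratt (1963) and Yu and Hoff (2018). Gerard (2026) studies credible intervals anchored at a fixed point in connection with confidence intervals from one observation.

The notation of this section is local to it. Constants $C$ depend only on $\gamma$, and constants $C_\eps$ may also depend on $\eps$.

\emph{Step 1: coordinates and rules.} Let $k=n+1$, let $\eps>0$ be small, and put $\rho=1-\eps$. Use the prior $\mu\mid\sigma\sim N(0,\sigma^2\rho/\eps)$, $d\sigma/\sigma$. With $Q^2=S^2+\eps X^2$, the posterior density of $W=(\mu-\rho X)/\sqrt\rho$ is proportional to $(Q^2+W^2)^{-k/2}$. Define $v=\sqrt k\,\mu/R$, $z=\sqrt k\,U$ and
$$\xi=\frac{\sqrt k\,X}S=\frac{v-z}{\sqrt{1-z^2/k}},\qquad t=\frac{\sqrt k\,W}{\sqrt{Q^2+W^2}}=\frac{\eps v+\rho z}{\sqrt{\rho+\eps v^2/k}} .$$
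For fixed data, $z$ and $t$ increase with $\mu$. The posterior distribution function $\Phi_k$ of $t$ is free of the data. Under every $P_\theta$, $z$ is independent of $v$ and has density $f_k(z)\propto(1-z^2/k)^{(k-4)/2}$.

Let $P^k$ be the joint law with $\sigma=1$ and $\mu\sim N(0,\rho/\eps)$, and let $w_k$ be the density of $v$ under it. Under $P^k$, the variables $W\sim N(0,1)$, $Q^2\sim\chi^2_n$ and $\xi$ are independent. So $t$ has law $\Phi_k$, independently of $\xi$. All this has a limit at $k=\infty$, where $f_k$ and $\Phi_k$ become the standard normal $\phi$ and $\Phi$, and $w_k$ becomes the $N(0,\rho/\eps)$ density $w$. The convergence is locally uniform with all derivatives.

Fix a smooth nondecreasing $\omega$ that vanishes exactly on $(-\infty,-1]$ and satisfies $\omega(c)+\omega(-c)=1$. A \emph{rule} is a family of continuous distribution functions $F(\xi,\cdot)$, of total mass $\omega(\eps\xi)$, supported where $\Phi_k(t)>\gamma$. With probability $\omega(\eps\xi)$, we draw the $z$-coordinate of the upper endpoint from $F(\xi,\cdot)/\omega(\eps\xi)$, and choose the lower endpoint to give posterior probability $\gamma$. Otherwise we do the same for $-X$ and reflect the interval. For $n\ge3$, the ancillary $e/S$ supplies the randomness.

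The probability of a miss given $v$ is $m_k(v)=m_k^+(v)+m_k^+(-v)$, where
\begin{equation}\label{eq:miss}
m_k^+(v)=\int F(\xi,z)f_k(z)\,dz+\int_{\Phi_k(t)<\alpha}\{\omega(\eps\xi)-F(\xi,z^+)\}f_k(z)\,dz .
\end{equation}
Here $(v^+,z^+,t^+)$ is the point with the same $\xi$ and with $\Phi_k(t^+)=\Phi_k(t)+\gamma$. This correspondence between endpoints preserves $P^k$.

We seek a rule with $m_k\equiv\alpha$. We work in the Banach space of even $C^1$ functions with finite norm
$$\|g\|=\sup|g|+\sup\,(1+\eps|v|)|g'(v)| .$$

\emph{Step 2: correcting errors at $k=\infty$.} Let $z_0=\Phi^{-1}(1-\alpha/2)$ and $t_0=z_0+3$. Put $t^-=\Phi^{-1}\{\Phi(t)-\gamma\}$ and $\Lambda(t)=t-t^-\ge2z_0$. For $t\ge t_0$, the derivative $\Lambda'=1-\phi(t)/\phi(t^-)$ is bounded away from zero, and $t^-$, $\Lambda'$ and $\Lambda''$ are bounded. An upper endpoint $(v,z)$ has its lower endpoint at
$$v'=v-\sqrt\rho\,\Lambda(t)=\rho(v-z)+\sqrt\rho\,t^- .$$

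Let $\kappa_1\phi$ be a smooth density supported in $[t_0+1,t_0+2]$. Choose a constant $A\ge1$ such that, for $v\ge A$ and $z$ in this range,
\begin{equation}\label{eq:step}
1\le v'\le v-z_0,\qquad |v'-\rho v|\le C .
\end{equation}
When $z$ has density $\kappa_1\phi$, the density $\pi(v,v')$ of $v'$ and its $v'$-derivative are bounded by $C$.

For $-1\le v\le A+2$, let $\kappa_2(v,\cdot)\phi$ be the density of $z\ge t_0$ under which $v'$ has a fixed smooth density on $[-B-1,-B]$. Here $B$ is a large constant. Put $\omega_1(v)=\omega(v-A-1)$ and
$$\kappa(v,z)=\omega(v)\big[\omega_1(v)\kappa_1(z)+\{1-\omega_1(v)\}\kappa_2(v,z)\big].$$
This function is smooth, and it and its first derivatives are bounded by $C$. It vanishes unless $v\ge-1$ and $z\in J$, where $J\subset[t_0,\infty)$ is a compact interval free of $\eps$.

Adding $g(v)\kappa(v,z)$ to $F$ changes $m_k$ by a linear term $L_kg$. Since the correspondence of endpoints preserves $P^\infty$,
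$$L_\infty g=g-Kg-u\int_0^\infty(1-\omega_1)gw ,$$
where $u$ is a fixed function and $Kg$ is the even function with
$$Kg(v')=w(v')^{-1}\int\omega_1(v)g(v)w(v)\pi(v,v')\,dv\qquad(v'\ge0).$$

For an even function $f$, let $\bar f=\int fw$ and $\mathcal Rf=\sum_{j\ge0}K^j(f-\bar f)$. By (\ref{eq:step}), the killed Markov chain with kernel $\omega_1\pi$ falls by at least $z_0$ at each step. It therefore visits $\{v:|v'-\rho v|\le C\}$ a bounded number of times. So the sum of its $j$-step densities over $j\ge1$ is bounded by $C$, as is the $v'$-derivative of that sum. Both vanish unless the starting point is at least $v'+z_0$. Since
$$w(v')^{-1}\int_{v'+z_0}^\infty w\le C\eps^{-1/2}e^{-z_0\eps v'}\qquad(v'\ge0),$$
we obtain $\|\mathcal Rf\|\le C\eps^{-1/2}\|f\|$.

For $g=\mathcal Rf$ we have $g-Kg=f-\bar f$. Integrating against $w$ over $(0,\infty)$ gives $\int_0^\infty(1-\omega_1)gw=0$. Hence
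\begin{equation}\label{eq:inv}
L_\infty\mathcal Rf=f-\bar f,\qquad\|\mathcal R\|\le C\eps^{-1/2}.
\end{equation}

\emph{Step 3: an approximate rule.} For $c\ge-1$ and $\Phi(c+x)>\gamma$, let
$$\Gamma(c,x)=\Phi(-x)+\Phi\{(c+x)^--c\}-\alpha .$$
Then $\Gamma(0,x)=0$ and $\partial_x\Gamma=-\phi(x)\{1-e^{-c\Lambda(c+x)}\}$. So $\Gamma/\tanh c$ is smooth, and its $x$-derivative is negative and bounded away from zero for bounded $x$. It vanishes at the solution $x_c$ of $\Phi(c+x)-\Phi(-x)=\gamma$. For $c\ge-1$, $x_c$ is bounded and $\Phi(c+x_c)-\gamma$ is bounded away from zero.

Let $h_1$ be a smooth density supported sufficiently near zero. Let $h_2$ be a smooth density with compact support in $(z_0+2,\infty)$ that is positive on $J$. For a small constant $\zeta>0$, the implicit function theorem gives a smooth $b(c)$ near $x_c$ such that the density
$$h(c,x)=(1-\zeta)h_1\{x-b(c)\}+\zeta h_2(x)$$
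gives mean zero to $\Gamma(c,\cdot)/\tanh c$. Since $\partial_c\Gamma$ has Gaussian decay in $c$, we have $b'(c)=O(e^{-c})$. Put $F_0(c,z)=\omega(c)\int_{-\infty}^zh(c,x)\,dx$, and take $F(\xi,z)=F_0(\eps\xi,z)$.

On the support of $F$, $z$ is bounded. Also $\Phi_k(t)-\gamma$ is at least a positive constant there, for small $\eps$ and large $k$. This follows from
$$\frac t{\sqrt{1-t^2/k}}=\frac{\eps\xi+z/\sqrt{1-z^2/k}}{\sqrt{\rho(1+\eps\xi^2/k)}},$$
whose right side tends to $(\eps\xi+z)/\sqrt\rho$ for bounded $\xi$, and to infinity as $\min(\xi,k)\to\infty$. So $F$ is a rule.

At $k=\infty$, write $a=\eps v$ and $m_\infty^+(v)=\Psi(\eps,a)$. In (\ref{eq:miss}) we have
$$c=\eps\xi=a-\eps z,\qquad z=(\sqrt\rho\,t-a)/\rho,\qquad z^+=\sqrt\rho\,t^+-c .$$
The choice of $b$ gives $\Psi(0,a)=\alpha\omega(a)$. Differentiate the first integral at fixed $z$, and the second after changing variable to $t$. We have $\partial_cF_0=O(e^{-|c|})$. The second integrand vanishes unless $|a|\le C(1+|z|)$, and $t^+=O(1+|c|)$ wherever $h(c,z^+)\ne0$. Hence $|\partial_\eps\Psi|\le C$ and $|\partial_a\Psi|\le Ce^{-|a|}$, so that
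\begin{equation}\label{eq:approx}
\|m_\infty-\alpha\|\le C\eps .
\end{equation}

\emph{Step 4: finite $k$.} For fixed $\eps$, we show that $\|m_k-m_\infty\|\to0$ and that $L_k\to L_\infty$ in operator norm. For large $k$, we have $f_k(z)(1-z^2/k)^{-2}\le Ce^{-z^2/4}$.

Consider the first integral in (\ref{eq:miss}). For $F_0$, it converges locally in $C^1$. Its derivative is $O(e^{-\eps|v|})$ uniformly in $k$, because $|\xi|\ge|v-z|$. So it converges in norm. For the correction, it is $g(v)\int\kappa f_k\,dz$, and convergence in operator norm is immediate.

The second integral has the form $\int_{\Phi_k(t)<\alpha}N(\xi,t)f_k(z)\,dz$, where $N=0$ for $\xi<-1/\eps$. To bound $\partial_\xi N$, put $x=X/S$ and $y=(\mu-X)/S$. At fixed $t$,
$$\frac{dy}{dx}=\frac{\eps(xy-1)}{1+\eps x^2},\qquad \frac{dz}{d\xi}=\frac{dy/dx}{(1+y^2)^{3/2}},\qquad\frac{dv}{d\xi}=\frac1{\sqrt{1+y^2}}+(1-xy)\frac{dz}{d\xi}.$$
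The last two are at most 2 in absolute value, since $\eps(1-xy)^2\le(1+\eps x^2)(\eps+y^2)$. Applying this at $t^+$ shows that $|N|+|\partial_\xi N|$ is at most $C$ for $F_0$, and at most $C\|g\|$ for the correction.

The constraints $\xi\ge-1/\eps$ and $\Phi_k(t)<\alpha$ imply $|v|+|t|\le C_\eps(1+|z|)$ for large $k$. Change variable from $z$ to $t$. The integrand and its $v$-derivative are then bounded by
\begin{equation}\label{eq:dom}
C_\eps\exp\{-(z^2+v^2+t^2)/C_\eps\},
\end{equation}
with an extra factor $\|g\|$ for the correction. For $F_0$, they converge locally uniformly in $v$ for almost every $t$. Dominated convergence gives $\|m_k-m_\infty\|\to0$.

For the correction, split $g$ smoothly into a part supported in $|v|\ge v_1$ and a part supported in $|v|\le v_1+1$. For the first part, $N\ne0$ requires $\xi\ge v_1-C$. Together with $|v|\le C_\eps(1+|z|)$, this forces $|z|\to\infty$ as $\min(v_1,k)\to\infty$. By (\ref{eq:dom}), the contribution of this part has norm $o(1)\|g\|$.

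For the second part, the map $(v,z)\mapsto(v,v')$ converges with all derivatives, on the compact set concerned, to a diffeomorphism. This part therefore acts through the smooth kernel
$$w_k(v)\,\kappa(v,z)f_k(z)\,|\partial z/\partial v'|\,/\,w_k(v').$$
The kernel is supported in a fixed compact set and converges in $C^1$. Hence $\|L_k-L_\infty\|\to0$.

\emph{Step 5: conclusion.} By (\ref{eq:inv}) and Step 4, for large $k$ the map $f\mapsto L_k\mathcal Rf+\bar f$ is within $1/2$ of the identity. Solve $L_k\mathcal Rf+\bar f=\alpha-m_k$, and put $g=\mathcal Rf$. By (\ref{eq:inv}) and (\ref{eq:approx}), $\|g\|\le C\sqrt\eps$.

At fixed $\xi$, $\partial v/\partial z=(1-vz/k)/(1-z^2/k)$, which is $O(1+\eps|v|)$ for $z\in J$ and large $k$. So the $z$-derivative of $g\kappa$ is at most $C\sqrt\eps$ in absolute value. Where $g\kappa\ne0$ we have $z\in J$ and $\eps\xi\ge-1/2$, so that $\partial_zF_0\ge\zeta\,\omega(-1/2)\min_Jh_2$. For small $\eps$, therefore, $F_0+g\kappa$ is a rule.

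Its miss probability given $v$ is the constant $\alpha-\bar f$. Every interval it produces has posterior probability $\gamma$, so averaging under $P^k$ shows that this constant is $\alpha$. This proves R2.

One endpoint has $|z|\le C$, and so equals $X+O(S/\sqrt k)$. The other has $|t|\le C$, and so equals $\rho X+O(Q/\sqrt k)$. For large $k$, both lie within $CS/\sqrt k+2\eps|X|$ of $X$. Taking $2\eps\le\eta$ gives the stated bound.

Finally, multiply the prior by $e^{-\delta|\log\sigma|}$, which makes it proper. Up to normalization, the posterior is multiplied by a factor between $e^{-\delta|\log(\sigma/Q)|}$ and $e^{\delta|\log(\sigma/Q)|}$. Under the original posterior, $Q^2/\sigma^2\sim\chi^2_n$ for every sample. So as $\delta\to0$, the posterior probability of $\CI(y)$ tends to $\gamma$ uniformly in $y$. A relevant subset $A$ would keep its average over $A$ at a fixed distance from $\gamma$ under every proper prior. Hence there is no relevant subset. $\Box$

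\end{document}
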